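# Tilted elastic lines and spiked random matrices at an end column: a Slepian inequality, and the eigenvector as a conditional occupation length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ground state energy of one O'Connell–Yor line among $N$ columnar defects has the law of minus the top eigenvalue of a deformed GUE matrix. Krajenbrink, Le Doussal and O'Connell deduced that the fraction of the line on a column has the same mean as the corresponding squared entry of the top eigenvector. They raised the question of relating the two distributions. We answer it for the first and the last column, at zero temperature, for all $N\ge2$, lengths and column strengths. As the strength of such a column varies, the two models satisfy a Slepian inequality: the eigenvalues are more positively dependent than the energies. At fixed strengths they can be coupled so that the squared entry is the conditional expectation of the occupied fraction given the matrix. We obtain an explicit lower bound on every convex average of the occupation length, attained for two columns. In the critical region the inequalities compare the Airy process plus a Brownian motion with the stochastic Airy operator. Finally, we show that the Slepian inequality fails for every interior column.

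## I. Introduction

### A. Motivation and overview

A directed line which crosses a row of columnar defects in the presence of point impurities may be pinned by an attractive column. Krajenbrink, Le Doussal and O'Connell [1] studied this problem in the O'Connell–Yor model [2], where the line jumps in one direction only. Its ground state energy is distributed as minus the largest eigenvalue of a deformed matrix from the Gaussian Unitary Ensemble (GUE) [3–7]. Pinning then corresponds to the Baik–Ben Arous–Péché (BBP) transition [8].

This identity is known to hold as a process in the length of the line [5–7] and in the number of columns [3, 9]. It also holds along space-like paths in these two variables [10]. The order parameters, however, are derivatives in a third variable, the strength of a column. For the line the derivative is the *occupation length* of the column. For the matrix it is proportional to the *overlap*, the squared entry of the top eigenvector.

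It is observed in [1] that these derivatives have equal means, and an example there shows that their laws can differ. The authors note that a closer relation would require knowing the dependence on the strengths as a process.

Each observable has been studied separately. For the overlap see [11, 12] in the spiked case and [13, 14] for deformations of full rank. For the occupation length see [1], and [15] for the stationary polymer. To our knowledge, no comparison between their laws at general finite size has been obtained.

### B. Aim, model and main results

We show that, in the strength of an end column, the identity extends to an inequality between processes. It does not extend to an equality, and the inequality does not extend to any other column. The first column is the one for which occupation length distributions are computed in [1].

#### 1. The line and the matrix

Let $N\ge2$ and $x>0$. Let $B_1,\dots,B_N$ be independent standard Brownian motions, and let $a_1,\dots,a_N$ be real column strengths. A line is specified by its jump heights $0=x_0\le x_1\le\dots\le x_N=x$, and it spends the length $\ell_i=x_i-x_{i-1}$ on column $i$. The ground state energy is

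$$\mathcal E^0_N(x)=\min\sum_{i=1}^N\big[B_i(x_i)-B_i(x_{i-1})-a_i\ell_i\big].\tag{1}$$

We write $\ell^0_i$ for the occupation lengths in the ground state. Let $V$ be an $N\times N$ Hermitian matrix with density proportional to $e^{-\operatorname{Tr}V^2/2}$, and set

$$\mathcal M=x\operatorname{diag}(a_1,\dots,a_N)+\sqrt x\,V.\tag{2}$$

Its largest eigenvalue is $\lambda_1$, with unit eigenvector $\psi_1$.

Fix a column $j$ and denote its overlap by $w=|\psi_1(j)|^2$. Keeping the disorder and the other strengths fixed, write $L(a)=-\mathcal E^0_N(x)$ and $\lambda(a)=\lambda_1$ as functions of $a=a_j$. Both functions are convex. For each $a$, almost surely,

$$L'(a)=\ell_j^0,\qquad \lambda'(a)=xw.\tag{3}$$

Indeed, $L$ is almost surely differentiable at almost every fixed $a$ by Fubini's theorem, hence at every fixed $a$ by the Cameron–Martin theorem. In particular $\ell_j^0$ is well defined. Since $L(a)$ and $\lambda(a)$ have the same law for each $a$, one obtains the relation $\mathbb E\ell_j^0=x\,\mathbb Ew$ of [1].

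#### 2. Main results

A function $\Phi$ is *supermodular* if $\Phi(y\vee y')+\Phi(y\wedge y')\ge\Phi(y)+\Phi(y')$, where the maximum and minimum are taken coordinatewise. For smooth $\Phi$ this means $\partial_k\partial_l\Phi\ge0$ for $k\ne l$.

**Theorem 1.** *Let $j\in\{1,N\}$. For all real $\alpha_1,\dots,\alpha_m$ and every continuous supermodular $\Phi$ of at most polynomial growth,*

$$\mathbb E\,\Phi\big(L(\alpha_1),\dots,L(\alpha_m)\big)\le\mathbb E\,\Phi\big(\lambda(\alpha_1),\dots,\lambda(\alpha_m)\big).\tag{4}$$

For example, $\operatorname{Cov}(L(\alpha),L(\alpha'))\le\operatorname{Cov}(\lambda(\alpha),\lambda(\alpha'))$. Products of nonnegative decreasing functions give

$$\mathbb P\big(L(\alpha_k)\le y_k\text{ for all }k\big)\le\mathbb P\big(\lambda(\alpha_k)\le y_k\text{ for all }k\big).\tag{5}$$

These have the form of the inequalities of Slepian and Kahane [16, 17], although neither process is Gaussian.

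To state the second result, set

$$g=\frac{\lambda_1-\mathcal M_{jj}}{(1-w)\sqrt x},\qquad k_{w,g}(z)=\frac{g\,w(1-w)}{\sqrt{4\pi z^3(1-z)^3}}\exp\Big(-\frac{g^2(z-w)^2}{4z(1-z)}\Big),\quad 0<z<1.\tag{6}$$

The quantity $\sqrt x\,g$ is a weighted mean of the gaps between $\lambda_1$ and the other eigenvalues. The function $k_{w,g}$ is a probability density with mean $w$.

**Theorem 2.** *Let $j\in\{1,N\}$ and fix all the strengths. The line, the matrix $\mathcal M$ and a further variable $\hat\ell$ can be realized on one probability space so that:*

1. *$\lambda_1=-\mathcal E^0_N(x)$ and $\mathcal M_{jj}=a_jx-B_j(x)$;*
2. *$\mathbb E[\ell^0_j\mid\mathcal M]=x\,|\psi_1(j)|^2$;*
3. *$\mathbb E[\ell_j^0\mid\mathcal M,\hat\ell\,]=\hat\ell$, and given $\mathcal M$ the variable $\hat\ell/x$ has density $k_{w,g}$.*

*In this coupling, $\hat\ell=\ell_j^0$ almost surely if and only if $N=2$.*

By Jensen's inequality, every continuous convex $f$ on $[0,1]$ satisfies

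$$\mathbb E f(\ell_j^0/x)\ \ge\ \mathbb E\int_0^1f(z)\,k_{w,g}(z)\,dz\ \ge\ \mathbb Ef(w).\tag{7}$$

The same holds conditionally on the energy. With the variance of $k_{w,g}$ computed in Appendix A, we get

$$\operatorname{Var}(\ell_j^0/x)\ge\operatorname{Var}(w)+\mathbb E\big[w(1-w)\kappa(g)\big],\qquad \kappa(g)=1-\tfrac{\sqrt\pi}2\,g\,e^{g^2/4}\operatorname{erfc}(g/2)>0.\tag{8}$$

Equality holds exactly when $N=2$. Thus, at an end column, the occupied fraction always fluctuates strictly more than the overlap. By (3), the processes $L$ and $\lambda$ differ in law on every interval of strengths.

**Theorem 3.** *Let $1<j<N$, with $x$ and the other strengths arbitrary. There exist $\alpha>\alpha'$ such that*

$$\mathbb E\big(L(\alpha)-L(\alpha')-1\big)_+<\mathbb E\big(\lambda(\alpha)-\lambda(\alpha')-1\big)_+.\tag{9}$$

The function $-(y-y'-1)_+$ is supermodular. Hence the comparison (4) holds if and only if $j$ is an end column.

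For $N=2$, Theorem 2 is a reformulation of Pitman's theorem [18] and of the classical joint law of a Brownian motion, its maximum and the time of that maximum [19]. The overlap is then determined by the diagonal entries and $\lambda_1$. For $N\ge3$ it is not determined even by $\lambda_1$, $\mathcal M_{jj}$ and the whole complementary minor. The proof must therefore account for randomness in the matrix which has no evident counterpart in the line.

Sections II, III and IV prove Theorems 1, 2 and 3. Section V gives consequences at large $N$, and two computations are placed in the Appendices.

## II. End column: the energy as a process in the column strength

### A. Reduction to a barrier problem

Reversing the height and the order of the columns exchanges the two end columns. We therefore take $j=N$ and write $n=N-1$. We use the following known result [5–7], see [7] for arbitrary strengths.

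*The process $s\mapsto-\mathcal E^0_n(s)$ has the law of $s\mapsto\lambda_{\max}G(s)$, where $G(s)=s\operatorname{diag}(a_1,\dots,a_n)+\mathcal B(s)$. Here $\mathcal B$ is an $n\times n$ Hermitian Brownian motion, with $\mathcal B(1)$ normalized as $V$.*

After enlarging the probability space, we may assume that these two processes are equal and that $G$ is independent of $W=-B_N$. Then

$$L(a)=\max_{0\le s\le x}\big[\lambda_{\max}G(s)+W(x)-W(s)+a(x-s)\big],\tag{10}$$

and the maximizer is $x-\ell^0_N$. Let $\xi\in\mathbb C^n$ be independent of everything else, with density $\pi^{-n}e^{-|\xi|^2}$. As is standard for minors (see e.g. [20]), we realize (2) as a bordered matrix,

$$\mathcal M=\begin{pmatrix}G(x)&\sqrt x\,\xi\\ \sqrt x\,\xi^*&W(x)+ax\end{pmatrix}.$$

We now invert the height. Scalars added to matrices stand for multiples of the identity. For $t\ge t_0=1/x$ put

$$K(t)=t\,\big[G(1/t)-W(1/t)\big].$$

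By Brownian time inversion, the increments of $K$ are those of a driftless Hermitian Brownian motion minus an independent scalar one. They are independent of $(G(x),W(x))$. **In Sections II and III we condition on $(G(x),W(x))$**, so that $K(t_0)$ is fixed. The Itô rules are

$$dK\,A\,dK=(\operatorname{Tr}A+A)\,dt,\qquad \operatorname{Tr}(A\,dK)\operatorname{Tr}(A'dK)=(\operatorname{Tr}AA'+\operatorname{Tr}A\operatorname{Tr}A')\,dt.\tag{11}$$

Let $\mathcal F_t$ be the filtration of $K$. Define two nonnegative variables,

$$C_t(a)=\sup_{r\ge t}\frac{\lambda_{\max}K(r)-a}{r},\qquad \tilde C_t(a)=\lambda_{\max}\begin{pmatrix}(K(t)-a)/t&\xi/\sqrt t\\ \xi^*/\sqrt t&0\end{pmatrix}.$$

Then

$$L(a)=W(x)+ax+C_{t_0}(a),\qquad\lambda(a)=W(x)+ax+\tilde C_{t_0}(a).\tag{12}$$

Write $Y_{a,c}(t)=a+ct-K(t)$, and let $Y>0$ mean that $Y$ is positive definite. For $c>0$, the limit $K(r)/r\to0$ and the Schur complement formula give, respectively,

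$$\begin{aligned}C_t(a)<c&\iff Y_{a,c}(r)>0\text{ for all }r\ge t,\\ \tilde C_t(a)<c&\iff Y_{a,c}(t)>\xi\xi^*/c\iff Y_{a,c}(t)>0\text{ and }\xi^*Y_{a,c}(t)^{-1}\xi<c.\end{aligned}\tag{13}$$

The first event says that $K$ stays below a linear barrier forever. The second involves only its present position and the vector $\xi$.

### B. Comparison for several barriers

**Proposition 4.** *Let $\alpha_k\in\mathbb R$, $c_k>0$ and $Y_k=Y_{\alpha_k,c_k}$ for $k=1,\dots,m$. Put*

$$I_k=\mathbf 1\{Y_k(t)>0\text{ for all }t\ge t_0\},\qquad\tilde I_k=\mathbf 1\{Y_k(t_0)>\xi\xi^*/c_k\}.$$

*For every starting point $(t_0,K(t_0))$ and every supermodular $\varphi$ on $\{0,1\}^m$, we have $\mathbb E\varphi(I)\le\mathbb E\varphi(\tilde I)$.*

*Proof.* Let $u(t,K)$ be the value of $\mathbb E\varphi(\tilde I)$ for the starting point $(t,K)$. We shall show that $u$ decreases on average until a barrier is reached.

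*Step 1: continuity.* The indicator $\tilde I_k$ is locally constant in $(t,K)$ unless the smallest eigenvalue of $Y_k-\xi\xi^*/c_k$ is zero. If $Y_k>0$, this requires $\xi^*Y_k^{-1}\xi=c_k$. Otherwise it requires $\xi$ to be orthogonal to a lowest eigenvector of $Y_k$. Both events are null, so $u$ is bounded and continuous everywhere.

*Step 2: the generator.* Let $\Omega$ be the open set of $(t,K)$ where all $Y_k>0$. On $\Omega$ write

$$R_k=Y_k^{-1},\qquad [A]=\xi^*A\xi,\qquad q_k=[R_k].$$

The $Y_k$ differ by scalars, so the $R_k$ commute. By (11),

$$dR_k=R_k\,dK\,R_k+\big((\operatorname{Tr}R_k-c_k)R_k^2+R_k^3\big)dt,\qquad dq_k\,dq_l=\big([R_kR_l]^2+[R_k^2][R_l^2]\big)dt.$$

Let $\chi(q_1,\dots,q_m)$ be smooth with bounded derivatives $\chi_k,\chi_{kl},\dots$. The generator $\mathcal L$ of $(t,K(t))$ then satisfies

$$\mathcal L\,\mathbb E_\xi\chi=\mathbb E_\xi\Big\{\sum_k\big((\operatorname{Tr}R_k-c_k)[R_k^2]+[R_k^3]\big)\chi_k+\frac12\sum_{k,l}\big([R_kR_l]^2+[R_k^2][R_l^2]\big)\chi_{kl}\Big\}.\tag{14}$$

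For Hermitian $A$, Gaussian integration by parts along the vector field $A\xi$ gives $\mathbb E_\xi([A]-\operatorname{Tr}A)F=\frac12\mathbb E_\xi\,\partial_{A\xi}F$. Moreover $\frac12\partial_{A\xi}[A']=[AA']$ when $A'$ commutes with $A$. Taking $A=R_k$ and $F=[R_k^2]\chi_k$, we find

$$\mathbb E_\xi\big(\operatorname{Tr}R_k\,[R_k^2]+[R_k^3]\big)\chi_k=\mathbb E_\xi\Big\{q_k[R_k^2]\chi_k-\sum_l[R_k^2][R_kR_l]\chi_{kl}\Big\}.$$

Insert this in (14) and symmetrize in $k,l$. The coefficient of $\chi_{kl}$ factorizes as

$$\tfrac12\big([R_k^2]-[R_kR_l]\big)\big([R_l^2]-[R_kR_l]\big).$$

Let $d_{kl}$ be the scalar $Y_l-Y_k$, so that $R_k-R_l=d_{kl}R_kR_l$. We arrive at

$$\mathcal L\,\mathbb E_\xi\chi=\mathbb E_\xi\Big\{\sum_k(q_k-c_k)[R_k^2]\,\chi_k-\sum_{k<l}d_{kl}^2\,[R_k^2R_l]\,[R_kR_l^2]\,\chi_{kl}\Big\}.\tag{15}$$

The diagonal second derivatives have disappeared, and the mixed ones have nonpositive coefficients.

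*Step 3: smoothing.* Let $\bar\varphi$ be the multilinear extension of $\varphi$ to $[0,1]^m$. Its mixed second derivatives are nonnegative. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[1,\infty)$. Take

$$\chi(q)=\bar\varphi\Big(\vartheta\big(\tfrac{q_1-c_1}\varepsilon\big),\dots,\vartheta\big(\tfrac{q_m-c_m}\varepsilon\big)\Big),\qquad u_\varepsilon=\mathbb E_\xi\chi.$$

Then $\chi_{kl}\ge0$ for $k\ne l$. By (15), with a constant independent of $\varepsilon$,

$$\mathcal Lu_\varepsilon\le\text{const}\cdot\sum_k\mathbb E_\xi\,[R_k^2]\,\mathbf 1\{|q_k-c_k|\le\varepsilon\}.$$

The right side is bounded on compact subsets of $\Omega$ and tends to zero pointwise as $\varepsilon\to0$. Also $u_\varepsilon\to u$ boundedly.

Suppose that $(t,K(t))$ starts in $\Omega$, and let $T$ be its exit time. Let $T_p\uparrow T$ be the exit times from relatively compact open sets exhausting $\Omega$. Dynkin's formula and $\varepsilon\to0$ give

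$$\mathbb E\,u(T_p,K(T_p))\le u(t_0,K(t_0)).\tag{16}$$

*Step 4: induction on $m$.* The case $m=0$ is trivial. If the starting point is outside $\Omega$, then $I_k=\tilde I_k=0$ for some $k$. The claim follows from the induction hypothesis, applied to $\varphi$ with this argument set to zero.

If the starting point is in $\Omega$, let $p\to\infty$ in (16). On $\{T=\infty\}$ we have $Y_k(t)/t\to c_k$, so the integrand tends to $\varphi(1,\dots,1)=\varphi(I)$. On $\{T<\infty\}$ it tends to $u(T,K(T))$. This is at least $\mathbb E[\varphi(I)\mid\mathcal F_T]$, by the strong Markov property and the case just treated. Hence $\mathbb E\varphi(I)\le u(t_0,K(t_0))$. ∎

For $m=1$, both $\varphi$ and $-\varphi$ are supermodular. By (13),

$$C_t(a)\text{ and }\tilde C_t(a)\text{ have the same conditional law given }\mathcal F_t.\tag{17}$$

This special case is a form of the known identity for GUE minors [3, 21].

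### C. Proof of Theorem 1

By (12), it suffices to compare $(C_{t_0}(\alpha_k))_k$ with $(\tilde C_{t_0}(\alpha_k))_k$, since a translate of $\Phi$ is again supermodular. Fix an integer $p$ and use the barriers $(\alpha_k,i/p)$ for $k\le m$ and $1\le i\le p^2$. For $e=(e_{k,i})$ with entries in $\{0,1\}$, put

$$y_k(e)=\frac1p\sum_i(1-e_{k,i}),\qquad\varphi(e)=\Phi\big(y_1(e),\dots,y_m(e)\big)+\Gamma\sum_ky_k(e)^2.$$

The mixed differences of $\varphi$ in two variables with different $k$ are nonnegative. Those with the same $k$ are nonnegative once the constant $\Gamma$ is large enough. Thus Proposition 4 applies.

By (17), the added term has the same expectation on both sides, so it cancels. As $p\to\infty$, $y_k(I)$ and $y_k(\tilde I)$ converge from below to $C_{t_0}(\alpha_k)$ and $\tilde C_{t_0}(\alpha_k)$. Dominated convergence, followed by averaging over $(G(x),W(x))$, proves (4). ∎

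## III. End column: occupation length and overlap

We now fix $a$ and drop it from $C_t$ and $\tilde C_t$. For $\eta\in\mathbb C^n\setminus\{0\}$ write

$$c=|\eta|^2,\qquad Y=Y_{a,c}(t),\qquad Z=Y+t\,\eta\eta^*,$$

$$p_t(\eta)=\pi^{-n}\det Z\;e^{-\eta^*Y\eta},\qquad\sigma_t(\eta)=\pi^{-n}\,\eta^*\operatorname{adj}(Z)\,\eta\;e^{-\eta^*Y\eta},\tag{18}$$

where $\operatorname{adj}$ is the adjugate. The coupling rests on the fact that $p_t(\eta)$ is both a density in $\eta$ and a martingale in $t$.

### A. A change of variables in the matrix

**Lemma 5.** *Fix $t$ and $K(t)$. Almost surely $Y_{a,\tilde C_t}(t)>0$. The vector $\eta=Y_{a,\tilde C_t}(t)^{-1/2}\xi$ satisfies $|\eta|^2=\tilde C_t>0$ and has density $p_t(\eta)\mathbf 1\{Y>0\}$. At $t=t_0$ we have $0<w<1$ and*

$$\eta^*Z^{-1}\eta=x(1-w).\tag{19}$$

*Proof.* Almost surely $\xi$ is not orthogonal to the top eigenspace of $K(t)$. On the half-line of $c$ where $Y_{a,c}(t)>0$, the function $\xi^*Y_{a,c}(t)^{-1}\xi-c$ then decreases strictly from $+\infty$ to $-\infty$. Its zero is positive, and equals $\tilde C_t$ by (13).

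It follows that $\eta\mapsto\xi=Y^{1/2}\eta$ is injective on $\{Y>0\}$, with image of full measure. Recalling that $Y$ depends on $|\eta|^2$, its differential is

$$d\xi=Y^{1/2}\big(d\eta+t\,Y^{-1}\eta\,\operatorname{Re}(\eta^*d\eta)\big).$$

The real Jacobian is $\det Y\,(1+t\,\eta^*Y^{-1}\eta)=\det Z$. Since $|\xi|^2=\eta^*Y\eta$, this gives the density.

At $t=t_0$ the top eigenvector is proportional to $(\sqrt{t_0}\,Y^{-1}\xi,\,1)$. Hence $1/w=1+t_0\,\eta^*Y^{-1}\eta$. The Sherman–Morrison formula gives $\eta^*Z^{-1}\eta=w\,\eta^*Y^{-1}\eta=(1-w)/t_0$. ∎

### B. Two martingales

**Lemma 6.** *For fixed $\eta$, both $p_t(\eta)$ and $\sigma_t(\eta)$ are martingales.*

*Proof.* By (11), $\eta^*K\eta$ is a Brownian motion of variance rate $2c^2$. Therefore $e^{-\eta^*Y\eta}=e^{\eta^*K\eta-c^2t-ac}$ is an exponential martingale. Under the corresponding change of measure, $K$ acquires the drift $\eta\eta^*+c$, so $Z$ has no drift.

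Under the new measure, the drift of $\det Z$ at an invertible $Z$ is

$$\tfrac12\det Z\,\Big\{(\operatorname{Tr}Z^{-1}dK)^2-\operatorname{Tr}(Z^{-1}dK\,Z^{-1}dK)\Big\}.$$

By (11), both terms in braces equal $\big(\operatorname{Tr}Z^{-2}+(\operatorname{Tr}Z^{-1})^2\big)dt$. The drift is a polynomial in $Z$, so it vanishes everywhere.

Thus $\det Z$, and likewise $\det(Z+\eta\eta^*)$, are martingales under the new measure. They are true martingales because they are polynomials in a Brownian motion. Their difference is $\eta^*\operatorname{adj}(Z)\eta$. Undoing the change of measure proves the lemma. ∎

### C. The coupling

Let $T_c$ be the first time $t\ge t_0$ at which $Y_{a,c}(t)$ is not positive definite. Given $\mathcal M$, define $\eta$ and $c=|\eta|^2$ by Lemma 5 at time $t_0$. Then sample a new path $K$, from the same starting point, under the law $\mathbb Q_\eta$ whose density on $\mathcal F_t$ is

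$$p_{t\wedge T_c}(\eta)/p_{t_0}(\eta).$$

This is a nonnegative martingale, since $Z\ge Y\ge0$ up to time $T_c$. Write $T=T_c$ for the new path. The construction is in the spirit of Williams' decomposition of a path at its maximum [22].

For the original line, let $T_*=1/(x-\ell_N^0)$ be the time at which the supremum $C_{t_0}$ is attained. It is finite, because $C_{t_0}>0$ almost surely by (17) and Lemma 5.

**Lemma 7.** *The pairs $(c,T)$ and $(C_{t_0},T_*)$ have the same law.*

*Proof.* Put $D_t=\max_{t_0\le r\le t}(\lambda_{\max}K(r)-a)/r$, so that $\{T_c>t\}=\{c>D_t\}$. For bounded measurable $f$ and $t\ge t_0$,

$$\begin{aligned}\mathbb E[f(c);T>t]&=\mathbb E\int f(|\eta|^2)\,\mathbf 1\{|\eta|^2>D_t\}\,p_t(\eta)\,d\eta\\&=\mathbb E[f(\tilde C_t);\tilde C_t>D_t]\\&=\mathbb E[f(C_t);C_t>D_t]=\mathbb E[f(C_{t_0});T_*>t].\end{aligned}$$

On the right, $K$ has its original law. The first equality uses the density of $\eta$ and the definition of $\mathbb Q_\eta$. The second is Lemma 5 at time $t$, and the third is (17). Since $T>t_0$ almost surely, these identities determine both laws. ∎

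In particular $T<\infty$ almost surely. Lemma 7 holds given $(G(x),W(x))$. We may therefore glue the new construction to the original line along these two variables and the pair $(c,T)=(C_{t_0},T_*)$. Statement 1 of Theorem 2 then follows from (12).

Under $\mathbb Q_\eta$ the density process never vanishes, so $Z>0$ on $[t_0,T]$. On this interval set

$$S_t=\eta^*Z^{-1}\eta=\sigma_t(\eta)/p_t(\eta).$$

The identity $\det Y=\det Z-t\,\eta^*\operatorname{adj}(Z)\eta$ shows that $0\le t\sigma_t\le p_t$ up to time $T$, with $T\sigma_T=p_T$. In particular $\sigma$ vanishes wherever $p$ does. By Lemma 6, $S_{t\wedge T}$ is a bounded $\mathbb Q_\eta$-martingale. By (19), its initial and final values are

$$S_{t_0}=x(1-w),\qquad S_T=1/T=x-\ell_N^0.\tag{20}$$

Optional stopping proves statement 2.

### D. Comparison with two columns

We obtain $\hat\ell$ by stopping $S$ earlier. This is a time-change comparison of the kind used by Hajek [23].

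By (11), $d\langle S\rangle=2(\eta^*Z^{-2}\eta)^2dt$. Define a clock by $\tau(t_0)=t_0$ and

$$\frac{d\tau}{dt}=\bigg(\frac{|\eta|^2\;\eta^*Z^{-2}\eta}{(\eta^*Z^{-1}\eta)^2}\bigg)^2\ge1,\tag{21}$$

where we used the Cauchy–Schwarz inequality. By Itô's formula, $X=c/S$ has quadratic variation $2\,d\tau$ and drift $2\,d\tau/X$. In the clock $\tau$ it is therefore a three-dimensional Bessel process of variance rate $2$, started at $ct_0/(1-w)$.

Let $\hat T$ be the first time at which $S_t=1/\tau(t)$. We have $S_{t_0}<1/\tau(t_0)$ and $S_T=1/T\ge1/\tau(T)$, so $\hat T\le T$. Put

$$\hat\ell=x-S_{\hat T}=x-1/\tau(\hat T).$$

Optional stopping gives $\mathbb E[\ell^0_N\mid\mathcal M,\hat\ell\,]=\hat\ell$. Moreover, $\tau(\hat T)$ is the first time at which the Bessel process meets the line $c\tau$. Appendix A converts its law into the density (6), which proves statement 3.

If $N=2$, then (21) is an equality and $\hat\ell=\ell_N^0$. If $N\ge3$, equality at $t_0$ would make $\eta$ an eigenvector of $Z$, and hence $\xi$ an eigenvector of $G(x)$. This is a null event. Thus $\tau(t)>t$ for $t>t_0$, which forces $\hat T<T$. It follows that

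$$\mathbb E(\ell_N^0-\hat\ell)^2=\mathbb E\big[\langle S\rangle_T-\langle S\rangle_{\hat T}\big]>0.$$

This completes the proof of Theorem 2. ∎

## IV. Interior column: failure of the comparison

To gain energy on an interior column, the line must do better there than on both neighbours. This makes large gains on a repulsive column rarer than in the matrix model. We prove Theorem 3 with

$$\alpha=\tfrac12(a_{j-1}+a_{j+1})-R,$$

where $R\ge1$ is large. The positive constants $\gamma_i$ below do not depend on $R$ or $\alpha'$.

### A. Upper bound for the line

Let $[r,s]$ be the interval which the ground state at strength $\alpha$ spends on column $j$. Move this interval to column $j-1$, or alternatively to column $j+1$. Both new lines have $\ell_j=0$, so their energies do not depend on $a_j$. Averaging the two resulting lower bounds on $L(\alpha')$ gives, for every $\alpha'$,

$$L(\alpha)-L(\alpha')\le\max_{0\le r\le s\le x}\big[U(s)-U(r)-R(s-r)\big].\tag{22}$$

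Here $U=\frac12(B_{j-1}+B_{j+1})-B_j$ is a Brownian motion of variance rate $3/2$.

Divide $[0,x]$ into $\lceil xR^2\rceil$ intervals of length at most $R^{-2}$. Suppose that $r$ lies in the interval with right endpoint $r'$. The bracket in (22) is at most the oscillation of $U$ on this interval plus

$$\sup_{s\ge r'}\big[U(s)-U(r')-R(s-r')\big].$$

This supremum is independent of the oscillation and is exponential with rate $4R/3$. By Brownian scaling, the exponential moment of the oscillation at $4R/3$ is bounded uniformly in $R$. The maximum in (22) therefore exceeds $y$ with probability at most $\gamma_1R^2e^{-4Ry/3}$. Integrating over $y\ge1$,

$$\mathbb E\big(L(\alpha)-L(\alpha')-1\big)_+\le\gamma_2\,R\,e^{-4R/3}.\tag{23}$$

### B. Lower bound for the matrix

Let $\mu$ be the top eigenvalue of $\mathcal M$ with row and column $j$ removed. Then $\lambda(\alpha')\downarrow\mu$ as $\alpha'\to-\infty$.

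At strength $\alpha$, compress $\mathcal M$ to the span of the corresponding eigenvector and the $j$-th coordinate vector. The resulting $2\times2$ matrix has diagonal entries $\mu$ and $\mathcal M_{jj}$. Its off-diagonal entry $\zeta$ is such that $|\zeta|^2$ is exponential with mean $x$, independently of the diagonal. For $y>0$,

$$|\zeta|^2\ge y\,(y+\mu-\mathcal M_{jj})\quad\Longrightarrow\quad\lambda(\alpha)\ge\mu+y.$$

The law of $\mu-\mathcal M_{jj}-Rx$ does not depend on $R$, so this variable is at most some $\gamma_3$ with probability at least $1/2$. Taking $y=7/6$ gives

$$\mathbb E\big(\lambda(\alpha)-\mu-1\big)_+\ge\gamma_4\,e^{-7R/6}.\tag{24}$$

Choose $R$ so large that the right side of (24) exceeds that of (23). By monotone convergence, (9) holds for all sufficiently negative $\alpha'$. ∎

**Remark.** The law of $L(a)$ at one strength is invariant under permutations of the columns, as emphasized in [1]. So is the law of the whole process $\lambda$. Theorems 1 and 3 show that the law of the process $L$ depends on the position of the varied column.

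## V. Consequences at large $N$

### A. Delocalized phase

Let all the strengths be equal, and let $j$ be an end column. Then $w$ has the $\mathrm{Beta}(1,N-1)$ law, so $Nw$ tends to a unit exponential variable. Also $g/\sqrt N\to2$ in probability, and $\kappa(g)\sim2/g^2$. By (8) and Fatou's lemma,

$$\liminf_{N\to\infty}N^2\operatorname{Var}(\ell_j^0/x)\ge\tfrac32.$$

The corresponding limit for the overlap is $1$. The limit law obtained in [1] for the line has variance $3$, so (8) should not be expected to be sharp at large $N$.

That limit law also provides a check of Theorem 2. It is the law of $2\tilde\omega$, where $\tilde\omega$ is the time at which a Brownian motion of drift $-1$ attains its maximum $\tilde v$. The joint density recalled in [1] gives $\mathbb E[2\tilde\omega\mid\tilde v]=2\tilde v$, and $2\tilde v$ is a unit exponential variable, like the limiting overlap.

### B. Critical region

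Near the transition, the line is described in [1] by

$$\upsilon_\delta=\max_{z\ge0}\big[\mathcal A_2(z)-z^2+\sqrt2\,B(z)+\delta z\big],\tag{25}$$

where $\mathcal A_2$ is the Airy process and $B$ is an independent Brownian motion. Let $z_\delta$ be the largest maximizer. It is the scaled occupation length, whose law was left undetermined in [1].

On the matrix side, consider the stochastic Airy operator of Bloemendal and Virág [24],

$$-\frac{d^2}{dz^2}+z+\sqrt2\,b'(z)\quad\text{on }[0,\infty),\qquad\phi'(0)=-\frac\delta2\,\phi(0),$$

with the same white noise $b'$ for all $\delta$. Let $\Lambda_\delta$ be its lowest eigenvalue and $\phi_\delta$ its normalized ground state. For each $\delta$, the variables $\upsilon_\delta$ and $-\Lambda_\delta$ have the same BBP law.

**Corollary 8.** *For all real $\delta_1,\dots,\delta_m$ and every bounded continuous supermodular $\Phi$,*

$$\mathbb E\,\Phi(\upsilon_{\delta_1},\dots,\upsilon_{\delta_m})\le\mathbb E\,\Phi(-\Lambda_{\delta_1},\dots,-\Lambda_{\delta_m}).\tag{26}$$

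*For every $\delta$, the variable $z_\delta$ dominates $\frac12\phi_\delta(0)^2$ in convex order. That is, their means are equal and*

$$\mathbb E(z_\delta-r)_+\ge\mathbb E\big(\tfrac12\phi_\delta(0)^2-r\big)_+\qquad\text{for all }r\ge0.\tag{27}$$

The proof is in Appendix B.

## VI. Conclusion

For one line at zero temperature, we have examined how the correspondence with the deformed GUE behaves when the strength of a column varies. At an end column it becomes the supermodular inequality (4). The equality of means found in [1] becomes a conditional expectation identity. This yields a lower bound on the fluctuations of the occupation length, which is exact for two columns. At every interior column the supermodular inequality is false.

Theorem 3 uses two widely separated strengths, so it does not decide whether $\ell_j^0$ dominates $x|\psi_1(j)|^2$ in convex order at an interior column. We leave this open, together with the corresponding question for several non-crossing lines.

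## Appendix A: The two-column density

The Bessel process of Section III D starts at $X_0=ct_0/(1-w)$. This is at distance $d=ct_0w/(1-w)$ above the line $c\tau$. For a Brownian motion of variance rate $2$, the time $u$ needed to meet the line has density

$$\frac d{\sqrt{4\pi u^3}}\,e^{-(d-cu)^2/4u}.$$

The line is positive, so it is met before zero. The Bessel process is the Doob transform of this Brownian motion by the function $X$. Its hitting density is therefore the above multiplied by $c(t_0+u)/X_0=(1-w)(1+u/t_0)$.

Now $z=\hat\ell/x=u/(t_0+u)$. Also $c=\lambda_1-\mathcal M_{NN}$, so $c^2t_0=(1-w)^2g^2$. Substituting $u=t_0z/(1-z)$ gives (6).

To compute the variance, use

$$\frac{(z-w)^2}{z(1-z)}=\frac{w^2}z+\frac{(1-w)^2}{1-z}-1,\qquad\int_0^1\frac{e^{-p^2/4z-q^2/4(1-z)}}{\pi\sqrt{z(1-z)}}\,dz=\operatorname{erfc}\frac{p+q}2\quad(p,q\ge0).$$

The second formula is a convolution identity, which follows because $e^{-p^2/4z}/\sqrt{\pi z}$ has Laplace transform $e^{-p\sqrt s}/\sqrt s$. With $p=gw$ and $q=g(1-w)$, we obtain

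$$\int_0^1z(1-z)\,k_{w,g}(z)\,dz=w(1-w)\big(1-\kappa(g)\big).$$

The mean of $k_{w,g}$ is $w$, by (20) and optional stopping at $\hat T$. Its variance is therefore $w(1-w)\kappa(g)$, which gives (8).

## Appendix B: Passage to the critical region

Take $x=1$, $a_1=\dots=a_{N-1}=0$ and $a=\sqrt N(1+\frac\delta2N^{-1/3})$. We use two published limits.

- By [24], $N^{1/6}(\lambda(a)-2\sqrt N)$ converges in law to $-\Lambda_\delta$, jointly for finitely many $\delta$.
- By [25], see also [26], the process $N^{1/6}\big[\lambda_{\max}G(1-2N^{-1/3}z)-2\sqrt N+2N^{1/6}z\big]$ converges in law to $\mathcal A_2(z)-z^2$, uniformly on compact sets.

Put $\upsilon^N_\delta=N^{1/6}(L(a)-2\sqrt N)$, and substitute $s=1-2N^{-1/3}z$ in (10). The function being maximized converges to the one in (25), uniformly on compact sets.

By convexity in $\delta$, its maximizer is at most $\upsilon^N_{\delta+1}-\upsilon^N_\delta$. This quantity is tight, by the one-point identity and the first limit. Hence $\upsilon^N_\delta$ converges to $\upsilon_\delta$ in finite-dimensional distributions, and Theorem 1 gives (26).

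For random variables $P,P'$ and real $r$,

$$\mathbb E(P'-P-r)_+=\int_{\mathbb R}\big[\mathbb P(P\le y)-\mathbb P(P\le y,\;P'\le y+r)\big]\,dy.$$

The two processes have the same marginals, and (26) implies the analogue of (5). Thus, for $\varepsilon>0$ and $r\ge0$,

$$\mathbb E\Big(\frac{\upsilon_{\delta+\varepsilon}-\upsilon_\delta}\varepsilon-r\Big)_+\ge\mathbb E\Big(\frac{\Lambda_\delta-\Lambda_{\delta+\varepsilon}}\varepsilon-r\Big)_+.$$

Both quotients are nonnegative. They have the same finite mean, since the BBP laws have finite means.

By convexity, the quotients decrease to the right derivatives as $\varepsilon\downarrow0$. The first derivative is $z_\delta$. The second is $\frac12\phi_\delta(0)^2$, because the ground state is simple and $\delta$ enters the quadratic form only through the term $-\frac\delta2\phi(0)^2$. Dominated convergence gives (27) and the equality of the means. ∎
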